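# Agnostic Reinforcement Learning under Bounded KL Shift: A Known Source Transfers Exactly When It Satisfies Doeblin's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from a source with the wrong dynamics usually assume that the target is realizable, or accept an error that grows with the shift. We determine the sources for which neither is needed. The learner knows a time-homogeneous source with finitely many actions, runs complete episodes in the target, and competes with an arbitrary finite policy class. The only assumption on the target is a uniform bound on the one-step divergence KL(source ‖ target). We prove that a number of episodes polynomial in the horizon, the inverse accuracy, and the logarithm of the class size suffices if and only if the source satisfies Doeblin's condition uniformly over policies. The criterion is the same for every positive finite bound on the shift, although the degree of the polynomial depends on that bound and on the source. It also characterizes tolerance to some positive shift in total variation. The upper bound needs neither low rank nor mixing, and makes no claim of computational efficiency. The converse applies to every source that violates the condition. It is superpolynomial in general, and exponential in the horizon when uniformly random actions already violate the condition.

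## 1 Introduction

A simulator can shorten the search for a good policy, but it is never exact. Its errors accumulate along a trajectory, so a fixed error per step can make its long-horizon predictions useless. These errors also tend to come from effects that the designer did not know how to model. It is therefore hard to justify a function class that is exactly right for the real environment.

The theory of learning under dynamics shift has mostly assumed such a class. Anonymous (2027), the starting point of this work, assumes realizability and Bellman completeness in both environments. That paper bounds the loss of source-informed learners by transfer moduli. Target data can cap the term along the deployed policy, but a comparator term remains unless control passes to an online learner whose guarantee is taken as given. Its lower bounds concern constructed families, and it notes that they give no converse for individual instances.

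We ask which sources allow polynomially many target episodes to remove the transfer error entirely, with no representation assumption on the target. For a known source and uniformly bounded KL shift, we give a complete answer. The size of the shift does not decide the matter. What decides it is whether the source *forgets*: after a fixed number of steps, a fixed fraction of the state distribution must lie under one finite measure, whatever the starting state and the policy. This is Doeblin's condition.

We prove three results.

1. *A characterization.* For time-homogeneous sources with finitely many actions, Doeblin's condition is equivalent to polynomial transfer over KL balls of every finite radius. It is also equivalent to polynomial transfer over some KL or total-variation ball of positive radius (Theorem 1).
2. *Learning without target realizability.* Under the condition, an elimination algorithm competes with any finite policy class to any accuracy. It randomizes actions only over windows of logarithmic length, and its episode count does not depend on the number of states (Theorem 2).
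3. *A converse for every source.* If the condition fails, arbitrarily small stage-dependent perturbations require superpolynomially many episodes. If it fails under uniform actions, as for deterministic injective dynamics on an infinite state space, they require exponentially many (Theorem 6).

These results do not subsume those of Anonymous (2027). That paper uses finitely many source episodes and allows unbounded shift, whereas we take the source as known and bound the shift at every state-action pair.

**Related work.** Results for shifted dynamics typically assume a tabular target (Jiang, 2018; Qu et al., 2025; Wu et al., 2026), a linear mixture (Zhang & Sinclair, 2026), or a Bellman-complete class (Li & Zhang, 2026). Wagenmaker et al. (2024) remove the transfer error for low-rank environments at inverse-polynomial distance. Analyses that allow misspecification retain an error that grows with it (Jin et al., 2020; Amortila et al., 2024).

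Agnostic policy search can always be solved at a cost exponential in the horizon (Kearns et al., 1999), and coverage alone does not avoid that cost (Krishnamurthy et al., 2025). Sekhari et al. (2021) treat exactly low-rank dynamics. Jia et al. (2023) and Li et al. (2026) ask which policy classes are learnable under all dynamics. We ask which neighborhoods of dynamics are learnable for all policy classes.

The closest methods come from partially observed problems. Hu & Wager (2023) evaluate policies with logarithmic importance-weighting windows when the environment mixes. Uehara et al. (2022) learn agnostically with critics that depend on future observations, assuming that these critics are realizable and that a bilinear rank is bounded. We borrow this form of critic, construct it from the source, and dispense with both mixing and rank. Our expansion of the value function resembles the operator splitting of Rakhsha et al. (2022). We also use optimistic elimination (Jiang et al., 2017), test functions for Bellman residuals (Zanette & Wainwright, 2022), and a coverability potential (Xie et al., 2023). The lower bounds adapt the rich-observation combination lock (Krishnamurthy et al., 2016). The condition itself is classical (Doeblin, 1937; Yosida & Kakutani, 1941), and Hordijk (1974) studies versions that are uniform over policies.

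## 2 Transfer from a Known Source

**Data and objective.** A source consists of a standard Borel state space $\mathcal S$, an initial distribution $\rho$, and a kernel $K(\cdot\mid s,a)$, with $A\ge2$ actions and $A$ finite. A task consists of a horizon $H$, known rewards $r_h(s,a)\in[0,1]$, and a finite class $\Pi$ of Markov policies, which may be randomized and stage-dependent. The target has the same states, actions, initial distribution, and rewards, but unknown kernels $P_1,\dots,P_{H-1}$. Write $J(\pi)$ for the expected return of $\pi$ in the target.

The learner knows the source and the task. It runs target episodes from $\rho$ and cannot reset to other states. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, it *succeeds* if its output satisfies

$$J(\widehat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\varepsilon\quad\text{with probability at least }1-\delta .$$

**Shift neighborhoods.** The *KL ball* of radius $\beta$ consists of the targets with

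$$\mathrm{KL}\big(K(\cdot\mid s,a)\,\|\,P_h(\cdot\mid s,a)\big)\le\beta\quad\text{for all }h,s,a .$$

The source is the first argument, so the target may make transitions that the source considers impossible. The *TV ball* is defined in the same way with total variation. A target is a *$\Delta$-contamination* if $P_h\ge(1-\Delta)K$ for all $h$. It then lies in the TV ball of radius $\Delta$ and in the KL ball of radius $-\log(1-\Delta)$.

**Definition 1 (Polynomial transfer).** *Let $\mathcal K$ be a family of sources with a common action set. It transfers polynomially over a ball of a given radius if there is a polynomial $p$ with the following property. For every source in $\mathcal K$, every task, and every $\varepsilon,\delta$, some learner uses at most $p(H,1/\varepsilon,\log(|\Pi|/\delta))$ episodes and succeeds on every target in the ball around that source.*

The family may be a single source. It may also be a sequence of finite sources, in which case the definition asks for a bound that does not grow with the number of states.

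### 2.1 What the source forgets

Let $K^\pi_{h,m}(\cdot\mid s)$ and $P^\pi_{h,m}(\cdot\mid s)$ be the source and target laws of $s_{h+m}$ under $\pi$, given $s_h=s$. For measures, $|\nu|$ denotes total mass and $\mu\wedge\nu$ the largest measure below both. All sets are measurable.

**Definition 2 (Doeblin's condition).** *A source is $(m,C,\theta)$-Doeblin, with $m\ge1$ and $0\le\theta<1$, if some measure $\nu$ with $|\nu|\le C$ satisfies*

$$K^\pi_{1,m}(B\mid s)\le\nu(B)+\theta \tag{1}$$

*for every state $s$, set $B$, and deterministic Markov policy $\pi$. A family is Doeblin if one triple works for all its members. "Doeblin under uniform actions" means the same with $\pi$ replaced by the uniformly random policy.*

The kernel of a randomized Markov policy is an average of kernels of deterministic ones, so (1) extends to it. The following examples show the scope of the condition.

- A finite source is $(1,|\mathcal S|,0)$-Doeblin, even if it has absorbing states or combination locks. Mixing is not required.
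- Let position and velocity on a torus evolve by $z'=z+v$ and $v'=f(z,v,a)+\text{noise}$, with noise density at most $c$. The two-step density is at most $c^2$, so the source is $(2,c^2,0)$-Doeblin for every $f$. Its one-step laws are mutually singular for distinct values of $z+v$, so no finite-rank kernel approximates them uniformly in total variation.
- A deterministic source on an infinite space, with each action acting injectively, is not Doeblin even under uniform actions. Each state is reached in exactly $m$ steps from at most $A^m$ starting states, so some reachable sets have arbitrarily small $\nu$-mass.

**Theorem 1 (Characterization of transfer).** *For any family $\mathcal K$ of sources with a common finite action set, the following are equivalent.*

1. *$\mathcal K$ is Doeblin.*
2. *$\mathcal K$ transfers polynomially over the KL ball of every finite radius.*
3. *$\mathcal K$ transfers polynomially over the KL ball of some positive radius.*
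4. *$\mathcal K$ transfers polynomially over the TV ball of some positive radius.*

**Reading the result.** No source has a critical KL radius. Either every bounded shift can be corrected at polynomial cost, or arbitrarily small shifts cannot be. The polynomial depends on the radius, on $A$, and on the Doeblin triple. Appendix A derives the theorem from the bounds of the next two sections.

## 3 Policy Optimization with a Source That Forgets

The upper bound needs only that events which are likely in the source remain possible in the target.

**Theorem 2 (Transfer without realizability).** *Let $m,C$ be positive integers, let $\alpha\in(0,1]$, and let $\nu$ be a measure with $|\nu|\le C$, all known to the learner. Suppose that for all $\pi\in\Pi$, $h\le H-m$, $s$, and $B$,*

$$K^\pi_{h,m}(B\mid s)\le\nu(B)+\tfrac14,\qquad K^\pi_{h,m}(B\mid s)\ge\tfrac14\ \Longrightarrow\ P^\pi_{h,m}(B\mid s)\ge\alpha. \tag{2}$$

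*Then Algorithm 1 succeeds using at most*

$$C^4A^{25mk}\log\frac{C|\Pi|}{\delta}\quad\text{episodes},\qquad k:=\Big\lceil\frac{32}{\alpha}\log\frac{50H}{\alpha\varepsilon}\Big\rceil .$$

**Reading the bound.** There is no residual transfer error. The exponent $H$ of trajectory importance sampling is replaced by a multiple of $mk$, so the count is polynomial in $H/\varepsilon$, of degree $O(m\alpha^{-1}\log A)$. In a KL ball of radius $\beta$ one can take $\alpha=e^{-4m\beta}/16$. We have not optimized the degree, but Theorem 6(c) shows that it must grow exponentially with $\beta$. The proofs for this section are in Appendix B.

### 3.1 What the source certifies

Divide the horizon into $L=\lceil H/m\rceil$ blocks of $m$ stages, the last possibly shorter. Let $y_i=s_{(i-1)m+1}$ be the first state of block $i$, and let $R_i$ be the reward collected in that block divided by $H$. For integers $i\notin[1,L]$, let $y_i$ be a dummy state and set $R_i=0$. Under $\pi\in\Pi$, the sequence $(y_i)$ is a Markov chain in the target. Denote its kernels by $Q_i$. We suppress the dependence on $\pi$ in $Q_i$ and in the classes below.

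Set

$$\lambda:=1-\alpha/4,\qquad \gamma:=\lambda/k,\qquad \xi:=6k^{3/2}\lambda^{k/2}.$$

For $1\le i<L$, define from the source alone

$$G_i(\cdot\mid y):=K^\pi_{(i-1)m+1,m}(\cdot\mid y)\wedge\nu,\qquad \psi_{i,B}(y):=\alpha\big(G_i(B\mid y)-\tfrac14\big)_+ .$$

Let $\Psi_i$ be the convex hull of $\{\psi_{i,B}\}_B$, closed in the supremum norm. For every other $i$, the law $Q_i(\cdot\mid y)$ does not depend on $y$. There we put $\psi_{i,B}:=Q_i(B)$ and let $\Psi_i$ consist of the constants in $[0,1]$. In all cases

$$0\le\psi_{i,B}(y)\le Q_i(B\mid y)\le\psi_{i,B}(y)+\lambda. \tag{3}$$

For $1\le i<L$, the lower bound on $Q_i$ follows from the implication in (2). The upper bound follows by applying the lower bound to $B^c$, because $G_i$ has mass at least $3/4$ and hence $\psi_{i,B}+\psi_{i,B^c}\ge\alpha/4$.

Define the known classes

$$\mathcal U_i:=\Psi_i-\Psi_i,\qquad \mathcal W_i:=\{(\psi-\gamma)_+:\psi\in\Psi_i\}.$$

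The class $\mathcal U_i$ is convex and symmetric, with values in $[-1,1]$. It need not be Bellman complete for the target, but it captures part of every backup.

**Lemma 3 (Partial backups).** *If $|e|\le c$ with $c>0$, then some $u\in\mathcal U_i$ satisfies, at every state,*

$$|Q_ie-cu|\le\min\big\{\lambda c,\ \sqrt{\lambda\,Q_i(e^2)}\big\}.$$

### 3.2 Certification with target observations

A *hypothesis* $f$ consists of a policy $\pi\in\Pi$, a claimed value $v\in[0,1]$, and functions $u_{ij}\in\mathcal U_j$ for $1\le i\le L$ and $i\le j<i+k$. Its critics look $k$ blocks ahead along the observed trajectory:

$$\phi_0:=v,\qquad \phi_i:=\sum_{j=i}^{i+k-1}\big(R_j+u_{ij}(y_j)\big)\quad(1\le i\le L),\qquad \phi_{L+1}:=0 .$$

Its residuals are $Z_i:=\phi_i-R_i-\phi_{i+1}$ for $0\le i\le L$. They satisfy $|Z_i|\le 2k+1\le b:=3k$, and they telescope:

$$v-J(\pi)/H=\sum_{i=0}^L\mathbb E^\pi Z_i. \tag{4}$$

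Let $\mathbb E_i^{\pi',\pi}$ denote expectation in the target when $\pi'$ acts before block $i-2k$ and $\pi$ acts from that block on. We test each residual against functions of two earlier states:

$$D_i(\pi',f):=\max_{i-2k\le p<j<i}\ \sup_{w\in\mathcal W_p,\ u\in\mathcal U_j}\mathbb E_i^{\pi',\pi}\Big[w(y_p)\big(u(y_j)Z_i-2\lambda^k\big)\Big]. \tag{5}$$

All classes in (5) are those of the policy $\pi$ in $f$.

**Lemma 4 (A correct hypothesis passes).** *For each $\pi\in\Pi$, some hypothesis with policy $\pi$ has $v=J(\pi)/H$ and $D_i(\pi',f)\le0$ for all $i$ and $\pi'$.*

**Lemma 5 (Passing certifies the residual).** *Let $e(y):=\mathbb E^\pi[Z_i\mid y_{i-2k}=y]$ and $\eta\ge0$. If $D_i(\pi',f)\le\eta$, then*

$$\mathbb E^{\pi'}\big(|e(y_{i-2k})|-2\xi\big)_+\le9k^2\lambda^{-k}\eta .$$

Lemma 5 is the main step. The function $e$ lies in no known small class, so it cannot be estimated by regression. The tests nevertheless force its second moment to contract with each block of look-back. The weight $w$ localizes this contraction, so the right-hand side vanishes with $\eta$ at a fixed window length. The certificate can therefore be carried to the state distributions of other policies without lengthening the window.

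**Algorithm 1: Elimination with source-certified tests**

Set $\Lambda=A^{mk}$, $T=C\Lambda^3$, $\eta=1/(C\Lambda^5)$, $\iota=\log(C\Lambda^5|\Pi|/\delta)$, and $n=\lceil9C^3\Lambda^{20}\iota\rceil$. For $t=1,\dots,T$:

1. Among hypotheses with $\widehat D_{i,t'}(f)\le2\eta/3$ for all $i$ and all $t'<t$, choose $f_t$ whose claimed value $v_t$ is within $\xi$ of the supremum. Choose arbitrarily if there is none. Let $\pi_t$ be its policy.
2. For each $i=0,\dots,L$, collect $n$ episodes with uniform actions in blocks $i-2k,\dots,i+k$ and with $\pi_t$ elsewhere.
3. Define $\widehat D_{i,t}(f)$ by replacing the expectation in (5) with the average over these episodes. Weight each episode by $\prod_hA\,\pi_h(a_h\mid s_h)$, where the product is over the randomized stages.
4. Estimate $J(\pi_t)$ from $n$ further episodes.

Output the $\pi_t$ with the largest estimated return.

## 4 Lower Bounds for Sources That Remember

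Here the source is not ours to design. The hard targets must be built around whichever source violates the condition.

**Theorem 6 (Converse for every source).** *Fix a family $\mathcal K$ and $\Delta\in(0,1)$. In each case below there are a source in $\mathcal K$, a task, and finitely many $\Delta$-contaminations such that any learner succeeding on all of them with $\delta=1/2$ needs at least $N$ episodes. The learner may output any history-dependent policy.*

- *(a) Suppose $\mathcal K$ is not Doeblin. For all integers $j\ge1$ and $M\ge16/\Delta$, one can take*
$$H=jM+2,\qquad |\Pi|=M^j,\qquad \varepsilon=\Delta^{j+1}/4,\qquad N=M^j/4 .$$
- *(b) Suppose $\mathcal K$ is not Doeblin under uniform actions. For every $H\ge3+3/\Delta$, one can take*
$$|\Pi|=A^{H-1},\qquad \varepsilon=\Delta^2/4,\qquad N=e^{\Delta(H-3)/2}.$$
- *(c) Suppose the state spaces in $\mathcal K$ are infinite or of unbounded size. For every $H\ge5$, one can take*
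$$|\Pi|=A^{H-1},\qquad \varepsilon=\Delta^{H-1}/4,\qquad N=A^{H-1}/4 .$$

**Reading the bound.** Part (a) gives $\Omega(H^j)$ episodes at a fixed accuracy for every $j$, which rules out every polynomial. Part (b) applies to every deterministic injective simulator on an infinite state space. Part (c) applies to Doeblin sources as well. With $\Delta=1-e^{-\beta}$, it shows that the degree in $1/\varepsilon$ is at least $\log A/\log(1/\Delta)\ge(e^\beta-1)\log A$.

The proof (Appendix C) shows that a source violating the condition contains arbitrarily many disjoint regions in which it can hold its state. A rare jump between regions records whether the learner has acted correctly so far. The source's own dynamics then preserve this record, in a form that the learner cannot read.

## 5 Conclusion

For a known time-homogeneous source with finitely many actions, Doeblin's condition determines whether uniformly bounded KL shift can be corrected with polynomially many target episodes. Under the condition, the target needs no realizable class. Without it, arbitrarily small shifts defeat every polynomial bound. We do not determine the optimal degree, the largest tolerable TV radius, or the exact growth for sources that are Doeblin only under uniform actions. Efficient computation and a version based on finitely many source episodes also remain open.

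## Organization of the Appendix

Appendix A proves a domination lemma and derives Theorem 1 from Theorems 2 and 6. Appendix B proves Lemmas 3–5 and Theorem 2. Appendix C proves Theorem 6.

## A Analysis Tools and the Characterization

**Lemma 7 (Domination).** *Let $Q_j,\bar Q_j$ be Markov kernels and let $|\nu_j|\le C$, for $j=1,\dots,k$. Suppose that $Q_j\le\Gamma\bar Q_j$ with $\Gamma\ge2$, and that $Q_j(B\mid y)\le\nu_j(B)+\lambda$ for all $B,y$, with $\lambda\in[0,1]$. Then there is a measure $\omega$ with $|\omega|\le C\Gamma^k$, determined by $\Gamma$, the $\nu_j$, and the $\bar Q_j$, such that*

$$\mu Q_1\cdots Q_k(B)\le\omega(B)+\lambda^k$$

*for every probability measure $\mu$ and every set $B$.*

*Proof.* Put $\omega_0=0$ and $\mu_0=\mu$, and define

$$\omega_j=\Gamma\omega_{j-1}\bar Q_j+\nu_j,\qquad \mu_j=(\mu_{j-1}Q_j-\nu_j)_+ .$$

By induction, $\mu Q_1\cdots Q_j\le\omega_j+\mu_j$. If $|\mu_{j-1}|\le1$, then $\mu_{j-1}Q_j(B)\le\nu_j(B)+\lambda|\mu_{j-1}|$ for all $B$. Hence $|\mu_j|\le\lambda^j$. Finally, $|\omega_k|\le C\sum_{j<k}\Gamma^j\le C\Gamma^k$. ∎

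*Proof of Theorem 1.* Suppose that $\mathcal K$ is $(m_0,C_0,\theta)$-Doeblin, and choose $l\ge1$ with $\theta^l\le1/4$. The $m_0$-step kernel of any policy is at most $A^{m_0}$ times that of the uniform policy. Lemma 7 therefore gives the first condition in (2), with $m=lm_0$ and $C=\lceil C_0A^m\rceil$.

Write $x=K^\pi_{h,m}(B\mid s)$ and $x'=P^\pi_{h,m}(B\mid s)$, and suppose that $x\ge1/4$. In the KL ball of radius $\beta$, the chain rule and data processing give

$$m\beta\ge\mathrm{kl}(x\|x')\ge x\log(1/x')-\log2 ,$$

so $x'\ge e^{-4m\beta}/16$. In the TV ball of radius $1/(8m)$, stepwise coupling gives $x'\ge1/8$. Theorem 2 now yields statements 2 and 4. Statement 2 implies statement 3.

Conversely, suppose that $\mathcal K$ is not Doeblin and that statement 3 or 4 holds with a polynomial of total degree $d$. Choose $\Delta$ so small that every $\Delta$-contamination lies in the ball. Apply Theorem 6(a) with $j=d+1$ and let $M\to\infty$. The accuracy is fixed, $H=O(M)$, and $\log|\Pi|=O(\log M)$. The polynomial is thus $O(M^d)$, while $M^{d+1}/4$ episodes are necessary. This is a contradiction. ∎

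## B Policy Optimization and Certification

Since $\mathcal S$ is standard Borel, $G_i(\cdot\mid y)$ has a jointly measurable density $g_i(y,\cdot)\in[0,1]$ with respect to $\nu$. Also $\|\psi_{i,B}-\psi_{i,B'}\|_\infty\le\nu(B\triangle B')$ for $1\le i<L$. All our classes are therefore separable in the supremum norm, and suprema and selections can be taken over countable dense subsets.

We record some numerical facts. We have $\lambda\ge3/4$, $k\ge125$, and

$$\Lambda\ge2^k\ge\max\{L+2,\ 10k^2,\ \lambda^{-3k/2}\}.$$

Direct substitution gives

$$9k\lambda^k\le\xi,\qquad \xi^2\gamma\ge27k^2\lambda^k,\qquad 9k^2\lambda^{-k}\le\Lambda^2\xi,\qquad b/\xi<\Lambda. \tag{6}$$

Moreover, $\lambda^{k/2}\le e^{-\alpha k/8}$ and $k^{3/2}e^{-\alpha k/16}\le27\alpha^{-3/2}$. By the choice of $k$,

$$\xi\le162\,\alpha^{-3/2}\Big(\frac{\alpha\varepsilon}{50H}\Big)^2\le\frac{\varepsilon}{15H^2}. \tag{7}$$

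### B.1 Partial backups and look-ahead critics

*Proof of Lemma 3.* Put $\psi^\pm=c^{-1}\int_0^c\psi_{i,\{\pm e>t\}}\,dt$. The integrand is monotone in $t$ with values in $[0,1]$, so its Riemann sums converge uniformly in the state. Hence $\psi^\pm\in\Psi_i$. Let $e_\pm$ be the positive and negative parts of $e$. By (3),

$$0\le Q_ie_\pm-c\psi^\pm\le\int_0^c\min\{Q_i(\pm e>t),\lambda\}\,dt .$$

The integral is at most $\lambda c$. For every $\tau>0$, it is also at most

$$\lambda\tau+Q_i(|e|-\tau)_+\le\lambda\tau+\frac{Q_i(e^2)}{4\tau}.$$

The infimum over $\tau$ is $\sqrt{\lambda Q_i(e^2)}$. Take $u=\psi^+-\psi^-$. Then $Q_ie-cu$ is the difference of two nonnegative numbers, each obeying the claimed bound. ∎

*Proof of Lemma 4.* Let $V_i(y)=\mathbb E^\pi[\sum_{j\ge i}R_j\mid y_i=y]\in[0,1]$. Fix $1\le i\le L$ and set $d_{i+k}=V_{i+k}$. For $j=i+k-1,\dots,i$, apply Lemma 3 to $d_{j+1}$ with $c=\lambda^{i+k-1-j}\le1$. This gives $u_{ij}\in\mathcal U_j$ such that

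$$d_j:=Q_jd_{j+1}-u_{ij}\quad\text{satisfies}\quad|d_j|\le\lambda^{i+k-j}.$$

Telescoping yields

$$\mathbb E^\pi[V_{i+k}(y_{i+k})\mid y_i]=d_i(y_i)+\sum_{j=i}^{i+k-1}\mathbb E^\pi[u_{ij}(y_j)\mid y_i].$$

Hence $|\mathbb E^\pi[\phi_i\mid y_i]-V_i(y_i)|\le\lambda^k$. With $v=J(\pi)/H$, this also holds for $i=0$ and $i=L+1$. The Bellman equation for $V_i$ then gives $|\mathbb E^\pi[Z_i\mid y_i]|\le2\lambda^k$.

In (5), condition on the trajectory up to $y_i$. Since $w\ge0$ and $|u|\le1$, the expectation is nonpositive. ∎

### B.2 Proof of the certification lemma

*Proof of Lemma 5.* Write $\mathbb E=\mathbb E_i^{\pi',\pi}$ and $\ell=i-2k$. For $\ell\le j\le i$, let $e_j(y)=\mathbb E^\pi[Z_i\mid y_j=y]$. Then $|e_j|\le b$ and $e_j=Q_je_{j+1}$ for $j<i$, so $e_j(y_j)$ is a martingale.

**Contraction.** Fix $\ell\le p<\ell+k$ and $w\in\mathcal W_p$. Put $\bar w=\mathbb E\,w(y_p)$ and $M_j=\mathbb E[w(y_p)e_j(y_j)^2]$. For $p<j<i$, Lemma 3 gives $u\in\mathcal U_j$ with

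$$e_j^2\le(e_j-bu)^2+2bu\,e_j\le\lambda Q_j(e_{j+1}^2)+2bu\,e_j .$$

The test (5) gives

$$\mathbb E[w(y_p)u(y_j)e_j(y_j)]=\mathbb E[w(y_p)u(y_j)Z_i]\le2\lambda^k\bar w+\eta .$$

Therefore $M_j\le\lambda M_{j+1}+2b(2\lambda^k\bar w+\eta)$. Apply this for $j=p+1,\dots,p+k$, all of which are below $i$, and use $M_{p+k+1}\le b^2\bar w$. Since $b=3k$,

$$M_{p+1}\le21k^2\lambda^k\bar w+6k^2\eta. \tag{8}$$

**Localization.** Let $B_p=\{|e_{p+1}|>\xi\}$ and choose $w=w_p:=(\psi_{p,B_p}-\gamma)_+$. Wherever $w_p>0$, inequality (3) gives $Q_p(B_p\mid y)\ge\gamma$. By (6),

$$M_{p+1}\ge\xi^2\gamma\bar w\ge27k^2\lambda^k\bar w .$$

Comparing with (8) gives

$$\mathbb E\,w_p(y_p)\le\lambda^{-k}\eta. \tag{9}$$

The upper bound in (3) also gives $Q_p(B_p\mid y)\le\lambda+\gamma+w_p(y)$ at every state.

**Stopping.** Let $q_j(y_\ell)$ be the conditional probability, given $y_\ell$, that $|e_p(y_p)|>\xi$ for all $p=\ell+1,\dots,\ell+j$. Then $q_0=1$, and for $j<k$,

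$$q_{j+1}\le(\lambda+\gamma)q_j+\mathbb E[w_{\ell+j}(y_{\ell+j})\mid y_\ell].$$

Since $(\lambda+\gamma)^j=\lambda^j(1+1/k)^j\le3\lambda^j$ for $j\le k$, we obtain

$$q_k\le3\lambda^k+3\sum_{p=\ell}^{\ell+k-1}\mathbb E[w_p(y_p)\mid y_\ell].$$

Stop the martingale at the first $p>\ell$ with $|e_p(y_p)|\le\xi$, or at $\ell+k$ if that comes first. Optional stopping and (6) give

$$|e_\ell(y_\ell)|\le\xi+bq_k\le2\xi+9k\sum_{p=\ell}^{\ell+k-1}\mathbb E[w_p(y_p)\mid y_\ell].$$

The law of $y_\ell$ is its law under $\pi'$. Subtract $2\xi$, take positive parts and expectations, and apply (9). ∎

### B.3 Concentration

For a fixed sample $x_1,\dots,x_n$ and independent random signs $\sigma_l$, let $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}n^{-1}\sum_l\sigma_lf(x_l)$. We use the following standard facts (Shalev-Shwartz & Ben-David, 2014, Chapter 26).

- $\mathfrak R$ is subadditive over sums of classes. It is unchanged by negation and by taking closed convex hulls.
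- Applying a $c$-Lipschitz map, which may depend on the sample point, multiplies $\mathfrak R$ by at most $c$.
- Suppose that $|f|\le c$ on $\mathcal F$ and $\mathfrak R(\mathcal F)\le r$ for every sample. For an i.i.d. sample, all empirical means are within $2r+c\sqrt{2\iota/n}$ of their expectations with probability at least $1-2e^{-\iota}$.

For classes bounded by one, the identity $fg=((f+g)^2-(f-g)^2)/4$ then gives $\mathfrak R(\mathcal F\mathcal G)\le2\mathfrak R(\mathcal F)+2\mathfrak R(\mathcal G)$.

**Lemma 8 (Uniform accuracy).** *With probability at least $1-\delta$, we have $|\widehat D_{i,t}(f)-D_i(\pi_t,f)|\le\eta/3$ for all $i,t,f$, and every estimate of $J(\pi_t)/H$ is within $\xi$ of its true value.*

*Proof.* Put $r=\sqrt{C/n}$. For $1\le i<L$ and states $x_1,\dots,x_n$, the bound $g_i\le1$ and Cauchy–Schwarz give

$$\mathbb E\sup_B\sum_l\sigma_lG_i(B\mid x_l)\le\int\Big(\sum_lg_i(x_l,y)^2\Big)^{1/2}\nu(dy)\le\sqrt{Cn}.$$

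Thus $\mathfrak R(\Psi_i)\le r$, which also holds for the constant classes. It follows that $\mathfrak R(\mathcal W_i)\le r$ and $\mathfrak R(\mathcal U_i)\le2r$.

Fix $t,i,\pi,p,j$ and condition on the earlier rounds, so that the episodes of the batch are i.i.d. The residual $Z_i$ involves $v$ and at most $2k$ functions from the classes $\mathcal U$. The class of $Z_i/b$ therefore has complexity at most $(4k+1)r/b\le2r$. Two applications of the product bound give $18r$ for the class of $wuZ_i/b$.

The importance weight is at most $A^{m(3k+1)}\le\Lambda^4$, and it makes the average unbiased for the expectation in (5). The weighted summands are bounded by $2b\Lambda^4$ and have complexity at most $19b\Lambda^4r$. With probability at least $1-2e^{-\iota}$, their uniform deviation is at most

$$41b\Lambda^4\sqrt{C\iota/n}\le\Lambda^5\sqrt{C\iota/n}\le\eta/3 .$$

By Hoeffding's inequality, each normalized return estimate has error at most $\sqrt{\iota/(2n)}\le1/\Lambda\le\xi$ with the same probability. The total failure probability is at most

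$$2T\big(4k^2(L+1)|\Pi|+1\big)e^{-\iota}\le C\Lambda^5|\Pi|e^{-\iota}=\delta .\qquad∎$$

### B.4 Proof of the upper bound

*Proof of Theorem 2.* Work on the event of Lemma 8, and let $J^\star=\max_{\pi\in\Pi}J(\pi)$. The hypothesis that Lemma 4 provides for a best policy passes every empirical test with margin $\eta/3$. Hence

$$v_t\ge J^\star/H-\xi,\qquad D_i(\pi_{t'},f_t)\le\eta\quad\text{for all }i\text{ and }t'<t. \tag{10}$$

**A common dominating measure.** For $1\le j<L$, inequality (3) and $\psi_{j,B}\le\nu(B)$ give $Q_j(B\mid y)\le\nu(B)+\lambda$ for every policy in $\Pi$. For other $j$, the kernel $Q_j$ is a fixed probability measure that does not depend on the policy, and this measure can play the role of $\nu$. Every $Q_j$ is at most $A^m$ times the target kernel under uniform actions.

Fix $i$ and put $\ell=i-2k$. Apply Lemma 7 to $Q_{\ell-k},\dots,Q_{\ell-1}$. It gives a measure $\omega$ with $|\omega|\le C\Lambda$ such that the law $\mu_t$ of $y_\ell$ under $\pi_t$ satisfies $|(\mu_t-\omega)_+|\le\lambda^k$ for every $t$. Let $p_t\in[0,1]$ be the density of $\mu_t\wedge\omega$ with respect to $\omega$.

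**Counting rounds.** Call round $t$ *bad at $i$* if the residual of $f_t$ has $\mathbb E^{\pi_t}Z_i>5\xi$. For such a round, let $z_t=(|e|-2\xi)_+\in[0,b]$, where $e$ is the function in Lemma 5 for $f_t$. Then $\int z_t\,d\mu_t>3\xi$, so

$$\int z_tp_t\,d\omega\ge3\xi-b\lambda^k\ge2\xi .$$

For every $t'<t$, Lemma 5 together with (6) and (10) gives

$$\int z_tp_{t'}\,d\omega\le9k^2\lambda^{-k}\eta\le\Lambda^2\xi\eta=\xi/T .$$

Pointwise, $p_t\le(p_t-\max_{t'<t}p_{t'})_++\sum_{t'<t}p_{t'}$, where an empty maximum is zero. The last two displays therefore imply

$$\int\Big(p_t-\max_{t'<t}p_{t'}\Big)_+d\omega\ge\xi/b .$$

Over all rounds, these integrals sum to at most $|\omega|\le C\Lambda$. By (6), fewer than $C\Lambda^2$ rounds are bad at $i$.

**Conclusion.** There are $L+1\le\Lambda$ indices $i$ and $T=C\Lambda^3$ rounds, so some round $t$ is bad at no index. By (4) and (10),

$$J(\pi_t)/H\ge J^\star/H-\xi-5(L+1)\xi .$$

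Selecting the largest estimated return loses at most a further $2\xi$. Since $L\le H$, inequality (7) gives $J^\star-J(\widehat\pi)\le13H^2\xi\le\varepsilon$.

The number of episodes is

$$T(L+2)n\le10C^4\Lambda^{24}\iota\le C^4\Lambda^{25}\log(C|\Pi|/\delta),$$

where the last step uses $\iota\le(1+5\log_2\Lambda)\log(C|\Pi|/\delta)$. ∎

## C Lower Bounds

### C.1 Memory cells

Let $\Sigma(\cdot\mid s)=\sum_aK(\cdot\mid s,a)$. For a measure $\mu$, define $\mu^*=\sum_{t=0}^H\mu\Sigma^t$. Its mass is $W|\mu|$, where $W=\sum_{t=0}^HA^t$. Under any rule for choosing actions, the source law after $t$ transitions from $\mu$ is at most $\mu\Sigma^t$. Write $\delta_s$ for the point mass at $s$.

**Lemma 9 (Memory cells).** *Given $A,H,q$, and $\eta\in(0,1)$, there are $C<\infty$ and $\theta<1$ with the following property. Every source that is not $(H,C,\theta)$-Doeblin has disjoint sets $B_1,\dots,B_q$, anchors $s_c\in B_c$, and deterministic Markov policies $\pi_c$ that satisfy two conditions.*

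- ***Holding.*** *Started at $s_c$ under $\pi_c$, the source stays in $B_c$ for $H$ transitions with probability at least $1-\eta$.*
- ***Isolation.*** *We have $\delta_{s_c}^*(\bigcup_{c'\ne c}B_{c'})\le\eta$ for every $c$, and $\rho^*(\bigcup_cB_c)\le\eta$.*

*If the source is not $(H,C,\theta)$-Doeblin under uniform actions, the cells can be chosen so that holding is true for every policy. Cells satisfying isolation alone exist in every sufficiently large state space.*

*Proof.* Set

$$n=\lceil2q^2W/\eta\rceil,\qquad \eta'=\frac{\eta}{nA^H},\qquad C=n(H+1)W,\qquad \theta=1-\frac{\eta'}{H+1}.$$

We choose $n$ pairs $(s_c,\pi_c)$ in turn. Let $\mu_{c,t}$ be the source law after $t$ transitions from $s_c$ under $\pi_c$, and let $\mu_c=\sum_{t=0}^H\mu_{c,t}$.

Given the earlier pairs, put $\nu=\sum_{c'<c}\mu_{c'}$, so that $|\nu^*|\le C$. Since (1) fails for $\nu^*$, there are $s_c$, $\pi_c$, and a set $B$ with $\mu_{c,H}(B)>\nu^*(B)+\theta$. Hence

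$$|\mu_{c,H}\wedge\nu^*|\le\frac{\eta'}{H+1}.$$

Push $\mu_{c,t}\wedge\nu$ forward through the remaining $H-t$ transitions of $\pi_c$. The result has the same mass and lies below both $\mu_{c,H}$ and $\nu^*$. Summing over $t$ gives $|\mu_c\wedge\nu|\le\eta'$. By the Hahn decomposition, some set $E_c$ satisfies

$$\mu_c(\mathcal S\setminus E_c)+\nu(E_c)\le\eta' .$$

The sets $B_c=E_c\setminus\bigcup_{c'>c}E_{c'}$ are disjoint, and

$$\mu_c(\mathcal S\setminus B_c)\le n\eta'=\eta A^{-H}.$$

This proves holding, and it also shows that $s_c\in B_c$. If the condition fails under uniform actions, run the same construction with every $\pi_c$ uniform. Any other policy increases the probability of an event by a factor of at most $A^H$, so holding is then true for all policies.

For isolation, keep a uniformly random set of $q$ of the $n$ cells. By disjointness, the sums over retained cells satisfy

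$$\mathbb E\Big[\sum_{c\ne c'}\delta^*_{s_c}(B_{c'})+\sum_c\rho^*(B_c)\Big]\le\frac{q(q-1)}{n-1}W+\frac qnW\le\eta .$$

Some choice therefore works. This step applies to any $n$ distinct singletons, which proves the last claim. ∎

### C.2 Proof of Theorem 6

**The targets.** Use Lemma 9 to choose a source in $\mathcal K$ with $q=2D(H-1)+1$ cells, where $D$ and $\eta$ are fixed below. Part (a) uses the main statement of the lemma, part (b) uses holding for every policy, and part (c) uses isolation alone.

Reserve one cell, with anchor $g$. The only reward is $r_H(s,a)=\mathbf 1\{s=g\}$. Divide the other cells into pools $1,\dots,H-1$, each with $2D$ cells.

A target is indexed by a key $\kappa$ and by bijections $\varsigma_t$ from $\{0,1\}\times[D]$ to pool $t$. The cells $\varsigma_t(1,\cdot)$ are *live*. At certain *trigger* pairs, the target jumps with probability $\Delta$ and otherwise follows $K$. At all other pairs it follows $K$. Every target is therefore a $\Delta$-contamination.

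Each jump either passes or fails. A passing jump at stage $H-1$ leads to $g$. Any other jump at stage $t$ draws a uniform index $I\in[D]$. It leads to the anchor of $\varsigma_t(1,I)$ if it passes, and to the anchor of $\varsigma_t(0,I)$ if it fails. The three parts use the following rules.

*(a)* Split stages $1,\dots,jM$ into $j$ consecutive phases of length $M$. The key selects a stage $\kappa_l$ in each phase, and $\kappa_{j+1}:=H-1$. Suppose that the state at stage $h$ lies in a cell $c$ of a pool $t<h$. Its *holding action* is then the action prescribed by the $(h-t)$-th decision rule of $\pi_c$. Elsewhere the holding action is a fixed default. Every other action is a trigger.

A jump at stage $t$ passes if $t=\kappa_l$ for some $l$, and either $l=1$ or the current state lies in a live cell of pool $\kappa_{l-1}$. The policy $\pi^\kappa$ takes a non-holding action exactly at stages $\kappa_1,\dots,\kappa_{j+1}$.

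*(b)* The key is an action string of length $H-1$, and $\pi^\kappa$ plays it. Every pair is a trigger. A jump at stage $t$ passes if $a_t=\kappa_t$, and either $t=1$ or the current state lies in a live cell.

*(c)* The rules are those of (b), except that the live cell must belong to pool $t-1$.

Let $\Pi=\{\pi^\kappa\}$. Neither $\Pi$ nor the triggers depend on the index of the target. Define $v$ and $p$ by the following table.

| Part | $v$ | $p$ |
|---|---|---|
| (a) | $\Delta^{j+1}$ | $\Delta M^{-j}$ |
| (b) | $\Delta^2$ | $(\Delta/A)^2(1-\Delta+\Delta/A)^{H-3}$ |
| (c) | $\Delta^{H-1}$ | $(\Delta/A)^{H-1}$ |

In (b), we have $p\le\frac14\Delta^2e^{-\Delta(H-3)/2}$. In every part, the hypotheses give $16p\le v$ and $1/(4p)\ge N$, and the required accuracy is $\varepsilon=v/4$.

Let $N_0$ be the largest integer below $1/(4p)$. Choose $\eta$ and $D$ so that

$$(N_0+1)H\eta\le v/48,\qquad H(N_0+1)^2/D\le v/48. \tag{11}$$

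The policy $\pi^\kappa$ earns the reward when the required jumps occur and the state stays in its cell between jumps. The required jumps are those at the $j+1$ key stages in (a), at stages $1$ and $H-1$ in (b), and at every stage in (c). Hence, in every target with key $\kappa$,

$$J(\pi^\kappa)\ge v(1-\eta)^H\ge3v/4 .$$

Suppose that a learner succeeds on all these targets with $N_0$ episodes. Draw $\kappa$ and the bijections independently and uniformly. With probability at least $1/2$, the output has value at least $v/2$. Append one evaluation episode in which the output is executed.

**Incidents.** We distinguish three kinds of incident during the $N_0+1$ episodes.

- A *trespass* occurs when the state lies in a cell other than the destination of the latest jump in the current episode. Before the first jump, any cell counts.
- A *collision* occurs when the same index is drawn twice for one pool.
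- An *opening* is a passing jump at stage $H-1$.

An episode without an incident earns no reward.

**A reference process.** Modify the experiment in three ways. First, redraw any repeated index until it is new. Second, send a passing jump at stage $H-1$ to the anchor of $\varsigma_{H-1}(1,I)$ instead of $g$. Third, in the pass rule, regard a cell as live exactly when it is the destination of the latest jump of the episode and that jump passed.

Before any trespass, the modified pass rule agrees with the original one. The two processes can therefore be coupled to agree until their first incident, which is then the same in both.

The reference process consults $\varsigma_t$ only to find the destination of a jump, and always at a new argument. Given the key and the past, that destination is uniform over the unused cells of pool $t$. Thus the record of states, actions, rewards, and jump times is independent of $\kappa$.

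**Probabilities of incidents.** In the reference process, a given episode contains an opening with probability at most $p$.

- In (a), an opening requires $\kappa_1,\dots,\kappa_{j+1}$ to be the last $j+1$ jump times. A jump at stage $H-1$ has probability at most $\Delta$, and at most one of the $M^j$ keys fits a given record.
- In (b), it requires jumps at stages $1$ and $H-1$, and $a_t=\kappa_t$ at every jump. The jump indicators are independent Bernoulli variables with mean $\Delta$, and the key is independent of the record. Averaging gives the value in the table.
- In (c), it requires a jump with the correct action at all $H-1$ stages.

Each episode has at most $H$ jump-free segments, and each segment starts from $\rho$ or from an anchor. By isolation, a segment contains a trespass with probability at most $\eta$. A collision has probability at most $H(N_0+1)^2/D$. By (11), a trespass or collision occurs with probability at most $v/24$.

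**Conclusion.** Return to the original process. With probability at least $\frac12-N_0p-\frac v{24}$, training has no incident and the output has value at least $v/2$. Conditionally on any such training run, the evaluation episode earns the reward with probability at least $v/2$.

On the other hand, a reward in the evaluation episode after incident-free training means that the first incident occurs in that episode. By the coupling, this has probability at most $p+v/24$. Therefore

$$\Big(\frac12-N_0p-\frac v{24}\Big)\frac v2\le p+\frac v{24}.$$

Using $16p\le v\le1$, we obtain

$$N_0p\ge\frac12-\frac1{24}-\frac18-\frac1{12}=\frac14 .$$

This contradicts the definition of $N_0$. Every successful learner thus needs at least $1/(4p)\ge N$ episodes. ∎
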